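# On the Optimal Depth of Latent Diffusion Transformers (DiTs)

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a logarithmic factor, how many blocks a latent diffusion transformer needs to approximate the score of data on a $d_0$-dimensional linear subspace. We use the blocks and the error criterion of Hu, Wu, Song and Liu (2024), with accuracy $\epsilon$ and early stopping time $T_0$. The answer has a transition at $T_0=\epsilon^{2/3}$. Below it, $O(\epsilon^{-d_0/6})$ blocks suffice, and this is optimal up to $\sqrt{\log(1/\epsilon)}$. For fixed $T_0$ and $d_0\ge25$, the optimal depth is $\log^{(d_0+1)/2+o(1)}(1/\epsilon)$, and no smoothness of the data is required. One formula covers all intermediate cases. The upper bound uses a single network that sees time through one scalar bias, while the lower bound allows a separate network for each time. As a consequence, the same architecture estimates the score at the minimax rate up to logarithms, with no double exponential factor and no dependence on the ambient dimension.

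## 1 Introduction

We study the depth that latent DiTs need in order to represent a score function. Hu et al. [1] consider latent vectors cut into $L$ tokens of dimension $d$, so that $d_0=dL$. Their main theorem states that $O(\epsilon^{-2L})$ blocks of constant size achieve

$$\|s_W(\cdot,t)-\nabla\log \bar p_t\|_{L^2(\bar P_t)}\le \epsilon/\sigma(t) \tag{1.1}$$

for $t\in[T_0,T]$. Here $\bar P_t$ is the law of the noisy data, $\bar p_t$ is its density, and $\sigma(t)=1-e^{-t}$. We have absorbed their factor $\sqrt{d_0}$ into $\epsilon$. The estimation bound that they derive contains the factor $2^{(1/\epsilon)^{2L}}$.

Later work gives sharper upper bounds in other settings. Hu et al. [2] treat Hölder data with wide blocks. Gao and Jiao [3] approximate sub-Gaussian scores by ReLU networks with $\widetilde O(T_0^{-d_0/2})$ parameters. To our knowledge, no matching lower bound on the size of a score network is available. This leaves three questions.

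> **Question 1.** How many blocks are necessary and sufficient for (1.1)?
>
> **Question 2.** Does one network for all times need more blocks than a network for a single time?
>
> **Question 3.** At what rate can this architecture estimate the score from samples?

**Contributions.**

- **Score Approximation.** Theorems 3.1 and 3.2 answer Question 1 for all $\epsilon$ and $T_0$. The table shows the two extreme cases, with $d_0\ge25$ in the second row.
- **Cost of Time Conditioning.** Theorem 3.1 uses one network for all times, and Theorem 3.2 applies to a single time. So the answer to Question 2 is no, up to the gap between the two bounds.
- **Score Estimation.** Theorem 3.3 gives the rate $\min\{n^{-4/(d_0+4)},\,n^{-1}T_0^{-d_0/2}\}$ up to logarithms, with a matching lower bound.

| Regime | Stated in [1] | Sufficient | Necessary |
|---|---|---|---|
| $T_0\le\epsilon^{2/3}$ | $\epsilon^{-2L}$ | $\epsilon^{-d_0/6}$ | $\epsilon^{-d_0/6}/\sqrt{\log(1/\epsilon)}$ |
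| $T_0$ fixed | $\epsilon^{-2L}$ | $\log^{(d_0+1)/2+o(1)}(1/\epsilon)$ | $\log^{(d_0+1)/2-o(1)}(1/\epsilon)$ |

**Organization.** Section 2 fixes the model, Section 3 states the results, and Section 4 discusses their limits. Related works are in Appendix A, auxiliary lemmas in Appendix B, and the main proofs in Appendix C.

**Notations.** We write $k=d_0$ and use $|\cdot|$ for the Euclidean norm. Positive constants $c,C$ may change between lines. They depend only on $d,L$ and the constants $A,A',\delta$ below.

## 2 Background

### 2.1 Diffusion in a Linear Latent Space

The data is $Bh\in\mathbb R^D$, where $B\in\mathbb R^{D\times k}$ has orthonormal columns and $h\sim P_h$. Put $\beta=e^{-t/2}$ and $\sigma=1-\beta^2$. The noisy latent variable is $h_t=\beta h+\sqrt\sigma Z$, with $Z\sim N(0,I_k)$. It has law $P_t$ and density $p_t$. Bars denote the corresponding objects in $\mathbb R^D$.

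**Definition 2.1 (Data Classes).** Fix $A\ge k$.

- $\mathcal P_0$ consists of the laws with $\mathbb E e^{|h|^2/A}\le 4A$. For this class set $a=1/2$.
- $\mathcal P_1\subset\mathcal P_0$ consists of the laws with a positive density whose score $\nabla\log p_h$ is $A$-Lipschitz. For this class set $a=3/2$.

The assumptions of [1] imply $P_h\in\mathcal P_1$ for a suitable $A$. They also require a Lipschitz score at positive times, which we do not assume.

### 2.2 Score Decomposition

By Lemma 1 of Chen et al. [4],

$$\sigma\nabla\log\bar p_t(\bar x)=Bq(B^\top\bar x,t)-\bar x,\qquad q(x,t):=x+\sigma\nabla\log p_t(x)=\beta\,\mathbb E[h\mid h_t=x]. \tag{2.1}$$

The next lemma collects standard facts.

**Lemma 2.1.** Let $P_h\in\mathcal P_1$ and $\rho(h)=h+\nabla\log p_h(h)$. Then $|\rho(0)|\le C$, $p_t\le C$ for all $t$, and

$$q(x,t)=\beta^2x+\sigma\beta\,\mathbb E[\rho(h)\mid h_t=x]. \tag{2.2}$$

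*Proof.* Integration by parts gives $\mathbb E[\nabla\log p_h(h)\mid h_t=x]=\beta\nabla\log p_t(x)$. Combining this with (2.1) yields $\beta\mathbb E[\rho(h)\mid h_t=x]=x+\nabla\log p_t(x)$, which is (2.2).

The score has mean zero, so $|\rho(0)|\le A\mathbb E|h|$. Integrating $p_h(x+y)\ge p_h(x)\exp(y\cdot\nabla\log p_h(x)-A|y|^2/2)$ over $y$ gives $p_h\le C$. Hence $p_t\le C\min\{\beta^{-k},\sigma^{-k/2}\}\le C$. ∎

### 2.3 Score Network and Transformers

As in [1], $d\ge4$, and a block applies the following two maps to $X\in\mathbb R^{d\times L}$:

$$X\mapsto X+\sum_{i=1}^2W_O^iW_V^iX\,\mathrm{Softmax}\big((W_K^iX)^\top W_Q^iX\big),$$

$$X\mapsto X+W_2\,\mathrm{ReLU}(W_1X+b_1\mathbf 1^\top)+(b_2+\beta b_3)\mathbf 1^\top .$$

The heads have size one, and there are four hidden neurons. The time input is left implicit in [1]. We allow only the shift $\beta b_3$.

A *transformer* $f(x,t)$ reshapes $x\in\mathbb R^k$ into a $d\times L$ matrix, adds a positional encoding $E$, applies $K\ge1$ blocks, and flattens the result. It has $O(K)$ parameters. The *score network* is

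$$s_W(\bar x,t)=\big(W_Bf(W_B^\top\bar x,t)-\bar x\big)/\sigma,$$

where $W_B$ has orthonormal columns. For $W_B=B$, criterion (1.1) reads $\|f(\cdot,t)-q(\cdot,t)\|_{L^2(P_t)}\le\epsilon$.

## 3 Statistical Rates of Latent DiTs

### 3.1 Score Approximation of DiT

Let $\mathcal P\in\{\mathcal P_0,\mathcal P_1\}$, $\epsilon\in(0,1)$ and $T_0\in[0,1]$. For $\mathcal P_0$, assume $T_0\ge\epsilon^2$. Define

$$\tau=\max\{T_0,\epsilon^{1/a}\},\qquad \ell=\log(e\tau^a/\epsilon),\qquad H=\tau^{-k/2}\ell^{k+1},\qquad \gamma=\max\Big\{\frac{k+1}2,\,13\Big\}.$$

**Theorem 3.1 (Score Approximation of DiT).** For every $\delta>0$, $P_h\in\mathcal P$ and $B$, there is one score network that satisfies (1.1) at all positive $t\ge T_0$ and has

$$K\le C\tau^{-k/4}\ell^{\gamma+\delta}$$

blocks. For $k\ge25$, this bound equals $C\sqrt H\,\ell^\delta$. All weights and biases are bounded by $C$. The entries of $E$ and the outputs of $f$ are bounded by $C\sqrt{\log(e/\epsilon)}$.

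*Proof Sketch.* Locally, $q$ is determined by a ratio of Gaussian sums $\int e^{y\cdot\xi-\lambda|\xi|^2}d\nu(\xi)$, in which $\nu$ does not depend on time. All the measures $\nu$ together are described by about $H$ bits. We store these bits in about $\sqrt H$ biases. The network has too few blocks to decode them all, so it forms the required linear combination first and decodes only the answer. Complex coordinates make this combination sparse at every time. See Appendix C.1. ∎

**Theorem 3.2 (Depth Lower Bound).** Fix $A'\ge1$ and $B$. There are $P_h\in\mathcal P$ and a positive $t\in[T_0,1]$ with the following property. Every score network that satisfies (1.1) at this $t$, with parameters bounded by $\exp(A'H^{A'})$, has

$$K\ge c\sqrt{H/\log(eH)} .$$

For $\mathcal P_1$, the law $P_h$ satisfies all data assumptions of [1].

*Proof.* See Appendix C.2. ∎

Since $\log(1/\epsilon)\le C\sqrt H$, the theorem covers parameters of size $(1/\epsilon)^{O(1)}$.

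**Remark 3.1 (Comparing with [1]).** For fixed $T_0$, the depth drops from polynomial to polylogarithmic, for every $d$. Uniformly in $T_0$, the exponent $2L$ improves to $2L/3$ for $d=4$ and to $3L/2$ for $d=9$.

For $d>12$, Theorem 3.2 shows that $O(\epsilon^{-2L})$ cannot hold uniformly in $T_0$ with polynomially bounded parameters. The discrepancy comes from the mesh $\epsilon^{2/d}$ used in [1]. Piecewise constant approximation of a Lipschitz function requires mesh $O(\epsilon)$.

**Remark 3.2 (Comparing with Existing Works).** Up to logarithms, our parameter count is the square root of the one in [3], and our error bound holds at each time. Neither row of the table follows from an approximation theorem for a generic smoothness class:

- General Lipschitz functions need $\Omega(\epsilon^{-k/4})$ blocks [5].
- General analytic functions of $(x,t)$ have entropy of order $\log^{k+2}(1/\epsilon)$ [6], which is a logarithm more than $H$.

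### 3.2 Score Estimation

Suppose we have $n\ge2k$ samples, $1/n\le T_0\le1$, and $2\le T\le A\log n$. Set

$$\tau_n=\max\{T_0,n^{-2/(k+4)}\},\qquad K=\lceil C\tau_n^{-k/4}(\log n)^{\gamma+1/2}\rceil .$$

Let $\mathcal F$ be the finite class of $K$-block transformers whose parameters are multiples of $2^{-CK}$ and are bounded by $CK$, for a large integer $C$. For $f\in\mathcal F$, let $g_f(x,t)$ be the projection of $(f(x,t)-x)/\sigma$ onto the ball of radius $(\sqrt k+2\sqrt{\log n})/\sqrt\sigma$.

Obtain $W_B$ by orthonormalizing the first $k$ samples, and encode the others by $W_B^\top$. Let $\hat f\in\mathcal F$ minimize their average denoising loss

$$\mathcal L(h;g_f)=\int_{T_0}^T\mathbb E_Z\big|g_f(\beta h+\sqrt\sigma Z,t)+Z/\sqrt\sigma\big|^2dt .$$

This is the loss analyzed in the estimation proof of [1]. Finally, put

$$\hat s(\bar x,t)=W_Bg_{\hat f}(W_B^\top\bar x,t)-(I-W_BW_B^\top)\bar x/\sigma .$$

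**Theorem 3.3 (Score Estimation of DiT).** For $P_h\in\mathcal P_1$, with probability at least $1-1/n$,

$$\int_{T_0}^T\|\hat s(\cdot,t)-\nabla\log\bar p_t\|^2_{L^2(\bar P_t)}dt\le C(\log n)^{2\gamma+3}\,\frac{\tau_n^{-k/2}}{n}.$$

For every estimator, the expectation of the left side is at least $c\tau_n^{-k/2}/n$ for some $P_h\in\mathcal P_1$.

*Proof.* See Appendix C.3. ∎

**Remark 3.3 (Comparing with Existing Works).** Rates of this form are known for kernel and ReLU estimators [3, 7, 8]. Theorem 3.3 shows that the narrow blocks of [1] attain them too. The double exponential factor is therefore not caused by the architecture.

## 4 Discussion and Concluding Remarks

For $k\ge25$, the optimal depth is $\sqrt H$ up to the factor $\ell^\delta\sqrt{\log(eH)}$. A Lipschitz score changes the polynomial part of the depth only when $T_0<\epsilon^{2/3}$.

**Limitations and Future Direction.** We do not close the remaining logarithmic gap, and for $k\le24$ the powers of $\ell$ in our two bounds differ. The constants depend on $k$, and the construction uses parameters with $O(K)$ binary digits. It says nothing about gradient training.

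The statement in [1] also lists a bounded Lipschitz constant for the network and a bounded positional encoding. We neither prove nor use the former, and our encoding grows like $\sqrt{\log(1/\epsilon)}$. The optimal depth under a Lipschitz constraint remains open.

---

# Appendix

## A Related Works

**Theories of Diffusion Models.** The subspace model is from [4], and the clipping of the score follows [8, 9]. Local analytic approximation of denoisers is developed in [3]. The tensor expansion of Gaussian sums goes back to the fast Gauss transform [10].

**Approximation by Deep Networks.** He et al. [5] approximate Lipschitz functions with $O(\epsilon^{-k})$ transformer blocks. Opschoor et al. [11] approximate analytic functions by ReLU networks of size $O(\log^{k+1}(1/\epsilon))$. Storing $N$ bits in $\sqrt N$ layers is the bit extraction method [12, 13]. We also use the difference coding of [6, 13] and the base-four memory of [14].

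**Polynomial Evaluation.** Lemma B.3 adapts the Kronecker substitution of Kedlaya and Umans [15] and the restriction to curves of Bhargava et al. [16]. We replace their finite-field reductions by Toom–Cook splitting of integers. Lemma B.4 is the expander batch code of Ishai et al. [17].

**Lower Bounds.** We count sign patterns as in [18], after replacing the exponential by the rational approximant of [19].

## B Auxiliary Lemmas: Computing with Narrow Blocks

The *cost* of an operation is the number of blocks it takes. All weights and biases below are bounded dyadic numbers, with at most a constant times the total cost in digits.

### B.1 Registers, Memory and Tables

We view the $d$ coordinates of a token as real registers. Attention is switched off by $W_O^i=0$ unless stated otherwise.

Since $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$, it costs $O(1)$ to clear a register, scale it by a bounded constant, or add to it a bounded multiple of another register. It also costs $O(1)$ to apply in place either of the maps

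$$\mathrm{cl}(z)=\mathrm{ReLU}(z)-\mathrm{ReLU}(z-1),\qquad \mathrm T(z)=\min\{2z,2-2z\}.$$

On $[0,1]$, the iterates satisfy $\mathrm T^p(z)=\mathrm{dist}(2^pz,2\mathbb Z)$.

**Memory.** One register holds $S$ bits as $\mathsf m=\sum_{i\le S}o_i4^{-i}$. Then $\mathrm T^{2i-1}(\mathsf m)\in o_i/2+[0,1/6]$, so $o_i=\mathrm{cl}(4\mathrm T^{2i-1}(\mathsf m)-1)$.

With two scratch registers $\mathsf u,\mathsf y$, reading a bit therefore costs $O(S)$. So does overwriting a bit by the NAND of two others. A *program* is a fixed sequence of such bit operations. It leaves the fourth register $\mathsf s$ untouched.

**Digitizing.** Suppose $|z-1/2|\ge2^{-p}$. At cost $O(p)$ we can add a bounded multiple of $\mathbb 1\{z\ge1/2\}$ to another register. To do so, replace $z$ by $z'=2^p(z-1/2)$, add the multiple of $\mathrm{cl}(z'+1)$, and restore $z$. No scratch register is needed.

Applying this test to $z,\mathrm T(z),\dots,\mathrm T^{w-1}(z)$ gives the Gray code of the first $w$ binary digits of $z\in[0,1)$. A program converts the code into the digits. All tests are correct if $\mathrm{dist}(z,2^{-w}\mathbb Z)\ge2^{-p}$. The total cost is $O(w(p+S))$.

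**Lemma B.1 (Input and Output).** Let $R\le2^b$ be a power of two, and let $S\ge Cb$. At additional cost $O(bS)$, a transformer can

1. give every token its own index and $O(b)$-digit numbers $\hat x,\hat\beta$, common to all tokens, with $|\hat x-x|_\infty\le2R2^{-b}$ and $|\hat\beta-\beta|\le2^{-b}$;
2. turn $d$ numbers in $[-R,R]$, stored in a token's memory with $b$ digits each, into that token's output.

For each $t$, this works for all $x\in[-R,R]^k$ outside a set of volume $CR^k2^{-b}$. The output always lies in $[-R,R]^k$.

*Proof.* **Input.** Let $L'\in[L,2L)$ be a power of two, and put $b'=b+\log_2L'$. Let $E$ add $(2j-1)R$ to token $j$, and then divide by $2RL'$. The registers $z_1,\dots,z_d$ now begin with the digits of $j-1$, followed by those of the normalized coordinates. Exclude the inputs for which some register is within $2^{-2b'}$ of $2^{-b'}\mathbb Z$.

No register is free yet. To free one, repeat the following $b'$ times: halve $z_2$, add $\frac12\mathbb 1\{z_1\ge1/2\}$ to it, and apply $\mathrm T$ to $z_1$. This prepends the reversed Gray code of $z_1$ to $z_2$. Clear $z_1$ and use it as the memory. Then digitize $2b'$ digits of $z_2$ and $b'$ digits of the other registers, with $p=3b'$.

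**Communication.** Reserve $kb$ empty memory cells. Each token writes its own digits into $\mathsf y$, at their assigned base-four positions among these cells. One head with $W_K=W_Q=0$ averages $\mathsf y$ over the tokens. Adding $L$ times this average to $\mathsf m$ gives every token all of $\hat x$.

**Time.** Let $\theta\in2^{-b}\mathbb Z\cap[0,1)$ be formed from the digits of the first coordinate. Use $b_3$ to form $(\beta+2^{-b}\theta)/2$, and digitize $b+1$ digits with $p=2b+3$. This yields $\hat\beta=2^{-b}\lfloor2^b\beta+\theta\rfloor$ unless $\mathrm{dist}(2^b\beta+\theta,\mathbb Z)<2^{-b-2}$. For each $t$, this excludes at most one value of $\theta$.

**Output.** Normalize the outputs to $[0,1]$. Let $o_1,\dots,o_N$ be the digits of the first $d-1$ outputs, and let $y$ be the last output. Build $z=\sum_io_i4^{-i}+4^{-N-1}y$ in the last register, and clear the others.

Repeat the following $N$ times: add the appropriate multiple of $o=\mathrm{cl}(8z-1)$ to its target register, and replace $z$ by $4z-o$. This leaves $z=y/4$, which we multiply by four. Finally, apply $\mathrm{cl}$ to every register and rescale to $[-R,R]$. ∎

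The next lemma combines table entries before decoding them.

**Lemma B.2 (Tables).** Let $v_1,\dots,v_Q$ be fixed tables with $N$ entries in total. Each entry is an array in $\{0,\dots,2^w-1\}^{\kappa\times\dots\times\kappa}$ with $r\le k$ indices, and $Q\kappa^r\le2^w$.

Suppose a program produces addresses $i_g$ and integers $c_g\in[0,2^w)$, one $g$ after another. Suppose it then produces vectors $\chi_1,\dots,\chi_r\in\{0,\dots,2^w-1\}^\kappa$. Then

$$y=\sum_{g\le Q}c_g\,\langle v_g[i_g],\chi_1\otimes\dots\otimes\chi_r\rangle$$

can be written to memory at additional cost

$$O\big(\sqrt{N\kappa^rw}+\kappa^rw+S(Q+\kappa)(w+\log N)\big).$$

A plain lookup ($Q=\kappa=c_1=1$ and $r=0$) does not use $\mathsf s$.

*Proof.* **Encoding.** Put $w'=(r+3)w+3$ and $\vartheta=2^{-w'}$. Encode an array $v$ and the vectors by

$$v(\vartheta)=\sum_\alpha v_\alpha\vartheta^{\alpha_1+\alpha_2\kappa+\dots+\alpha_r\kappa^{r-1}},\qquad \chi_s(\vartheta)=\sum_{j<\kappa}\chi_{s,j}\vartheta^{(\kappa-1-j)\kappa^{s-1}} .$$

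Let $p$ be a power of two within a factor two of $\max\{1,\sqrt{N/(\kappa^rw')}\}$. Pack each run $v^{(0)},\dots,v^{(p-1)}$ of consecutive entries of a table into the *word*

$$u=\sum_{j<p}\vartheta^{(p-1-j)\kappa^r+1}v^{(j)}(\vartheta)\in[0,1).$$

There are at most $N/p+Q$ words.

**Selection.** For table $g$, load $\lfloor i_g/p\rfloor$ into $\mathsf y$ and clear $\mathsf u$. For each word $u$ of the table in turn, one block decrements $\mathsf y$ and adds to $\mathsf u$ the number

$$\mathrm{ReLU}(\mathsf y+u)-2\,\mathrm{ReLU}(\mathsf y)+\mathrm{ReLU}(\mathsf y-u)=u\,\mathbb 1\{\mathsf y=0\}.$$

**Summation.** If $\mathsf y$ holds a bit and $\mathsf u\in[0,1]$, their product is $\mathrm{ReLU}(\mathsf u+\mathsf y-1)$. Using the bits of $j=i_g\bmod p$, multiply $\mathsf u$ by $\vartheta^{j\kappa^r}$. Using the bits of $c_g$, add $2^{-w}c_g\mathsf u$ to $\mathsf s$. After the last table, double $\mathsf s$ a total of $w$ times.

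Next, for each $s\le r$, move $\mathsf s$ to $\mathsf u$ and rebuild $\mathsf s=\chi_s(\vartheta)\mathsf u$ bit by bit in the same way.

**Decoding.** Now $\mathsf s=\sum_{j\ge1}y_j\vartheta^j$ with integers $0\le y_j<2^{w'-3}$, and the same bound held at the earlier stages. The addressed entries were all aligned at the exponents $(p-1)\kappa^r+1,\dots,p\kappa^r$. Since $\prod_s\chi_s(\vartheta)$ has degree below $\kappa^r$, only these exponents contribute at $j_0=p\kappa^r$. Hence $y_{j_0}=y$, and

$$\mathrm T^{(j_0-1)w'+1}(\mathsf s)=2^{1-w'}(y+\theta)\quad\text{with }0\le\theta\le1/4 .$$

Add $2^{-1-w'}$ and digitize $w'-1$ digits to obtain $y$.

The scans cost $O(N/p+Q)$, and the final tent maps cost $O(p\kappa^rw')$. The remaining cost is memory access. A plain lookup decodes $\mathsf u$ directly. ∎

The lemma extends to Gaussian integers. Write each number as $z_0+\mathrm iz_1-z_2-\mathrm iz_3$ with $z_j\ge0$, and run the procedure $4^{r+2}$ times.

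### B.2 Sparse Evaluation of Polynomials

From now on $\kappa$ is sufficiently large. Each $o(1)$ in an exponent tends to zero as its base tends to infinity.

**Lemma B.3 (Sparse Interpolation).** Let $m\le C\sqrt{\log\kappa}$ and $1\le\Delta\le e^{C\sqrt{\log\kappa}}$. Given $p,p'\in\{0,\dots,2^{C\kappa}\}^m$, a program with $\kappa^{3+o(1)}$ operations finds $Q_0=\kappa^{1+o(1)}$ points $p_j\in\{0,\dots,8\Delta\}^m$ and Gaussian integers $c_j$ of $\kappa^{1+o(1)}$ bits such that

$$\Delta!\,F(p+\mathrm ip')=\sum_{j\le Q_0}c_jF(p_j)$$

for every polynomial $F$ of total degree at most $\Delta$.

*Proof.* If $Y$ is a polynomial curve of degree at most $r$, Lagrange interpolation gives

$$F(Y(z_0))=\sum_{z=0}^{r\Delta}\binom{z_0}{z}\binom{r\Delta-z_0}{r\Delta-z}F(Y(z)). \tag{B.1}$$

The coefficients are integers when $z_0$ is an integer. We apply (B.1) recursively.

First take $Y(z)=p+zp'$ and $z_0=\mathrm i$. The factor $\Delta!$ clears the denominators, and the new points have nonnegative integer entries.

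**Many digits.** Put $\Gamma=\log^2\kappa$ and $s_j=\Gamma^2\kappa^{2^{-j}}$. Suppose a point has entries below $2^{s_j}$, which holds for $j=0$. Let $r=\lceil\sqrt{s_j}\rceil$ and $z_0=2^r$. Take the base-$z_0$ digits of the point as the coefficients of $Y$.

The new points have entries at most $r2^r(r\Delta)^r<2^{\Gamma\sqrt{s_j}}=2^{s_{j+1}}$. There are at most $3\Gamma\Delta\kappa^{2^{-j-1}}$ of them. After $I=\lceil\log_2\log_2\kappa\rceil$ rounds, all entries are below $2^{2\Gamma^2}$. The number of points has grown by a factor of at most $(3\Gamma\Delta)^I\kappa=\kappa^{1+o(1)}$.

**Two digits.** Suppose a point $y$ has entries at most $U$. Take $z_0=\lceil\sqrt{U\Delta}\rceil$ and $Y(z)=(y\bmod z_0)+z\lfloor y/z_0\rfloor$. The new entries are at most $2\sqrt{U\Delta}$, so $U/(4\Delta)$ is replaced by its square root. After $O(\log\log\kappa)$ rounds, $U\le8\Delta$. These rounds multiply the number of points by $(\Delta+1)^{O(\log\log\kappa)}=\kappa^{o(1)}$.

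Each $c_j$ is a product of $O(\log\log\kappa)$ factors with $\kappa^{1+o(1)}$ bits, and it does not depend on the input. Each new point takes at most $\kappa^{2+o(1)}$ bit operations by Horner's rule. ∎

Lemma B.2 reads one entry from each table. We must therefore spread the points over different tables without copying the data too often.

**Lemma B.4 (Spreading the Requests).** Let $N_0\le\kappa^C$ and $Q_0=\kappa^{1+o(1)}$. There are $Q=\kappa^{1+o(1)}$ lists of elements of $[N_0]$, of total length $O(N_0\log\kappa)$, such that any $Q_0$ or fewer distinct elements can be assigned to distinct lists that contain them.

The assignment and the positions in the lists are found with $\kappa^{3+o(1)}$ operations and $\kappa^{1+o(1)}$ plain lookups of $O(\log\kappa)$-bit entries. The square-root terms in the costs of these lookups sum to $\sqrt{N_0}\,\kappa^{1/2+o(1)}$.

*Proof.* Let $J_0=\lceil\log_2N_0\rceil+2$, and let $Q\in[16Q_0J_0,32Q_0J_0]$ be a power of two. Draw $\pi:[N_0]\times[J_0]\to[Q]$ with uniform, $Q_0J_0$-wise independent values. For this, take $\log_2Q$ bits of the values of a random polynomial of degree below $Q_0J_0$, over a binary field of size $\kappa^{O(1)}$.

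Fix a set $U$ of $s\le Q_0$ elements. If $|\pi(U\times[J_0])|\le sJ_0/2$, then at least half of the $sJ_0$ values repeat an earlier one. This has probability at most $2^{sJ_0}16^{-sJ_0/2}=2^{-sJ_0}$. Since $\sum_{s\ge1}(N_02^{-J_0})^s<1$, we can fix $\pi$ so that it happens for no $U$.

List $g$ holds, in sorted order, the elements $i$ with $g\in\pi(\{i\}\times[J_0])$. For every nonempty $U$ as above, some list contains exactly one element of $U$. Assign that element to that list, remove it from $U$, and repeat.

Evaluating $\pi$ and making all comparisons takes $\kappa^{3+o(1)}$ operations. Positions are found by one binary search in each list. By Cauchy–Schwarz, the square roots of the list lengths sum to at most $\sqrt{QN_0J_0}$. ∎

### B.3 Gaussian Sums at All Bandwidths

**Lemma B.5.** Let $\nu_1,\dots,\nu_M$ be signed measures on the unit ball of $\mathbb R^k$, each of total variation at most one. Let $b\ge\max\{\kappa,\log M\}$. Given $i\le M$ and $O(b)$-digit inputs $y\in\mathbb R^k$, $\lambda\in\mathbb R$ with $|y|,|\lambda|\le\kappa$, the number

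$$\Phi_i(y,\lambda)=\int e^{y\cdot\xi-\lambda|\xi|^2}d\nu_i(\xi)$$

can be computed within $e^{-4\kappa}$. With memory $S=b^{3+o(1)}$, the cost is at most

$$\sqrt M\,\kappa^{(k+1)/2+o(1)}+b^{\gamma+o(1)} .$$

*Proof.* Put $k_1=\lceil(k+1)/4\rceil$ and $k_2=k-2k_1\ge0$. Then

$$k_2+1\le(k+1)/2,\qquad k_1+6\le\gamma,\qquad (3k_1+1)/2\le\gamma . \tag{B.2}$$

For the last two inequalities, use $k_1\le7$ when $k\le27$, and $k_1\le k/4+1$ otherwise.

**Step 1. Move the bandwidth into the evaluation point.** For $s\le k_1$, put $z_s=\xi_{2s-1}+\mathrm i\xi_{2s}$ and $\eta_s=(y_{2s-1}+\mathrm iy_{2s})/2$. Let $\xi',y'$ be the last $k_2$ coordinates of $\xi,y$. With the bilinear dot product, the integrand equals $\Psi(z,\bar z,\xi')$, where

$$\Psi(z,z',\xi')=e^{\bar\eta\cdot z}\,e^{(\eta-\lambda z)\cdot z'}\prod_{s\le k_2}e^{y'_s\xi'_s-\lambda(\xi'_s)^2}.$$

This is an entire function of $k$ variables, bounded by $e^{C\kappa}$ on the polydisc of radius two. Its Taylor coefficients are therefore at most $e^{C\kappa}2^{-|\alpha|}$.

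Let $\bar\kappa$ be a large integer multiple of $\kappa$. Truncate in $z'$ and $\xi'$ at individual degrees below $\bar\kappa$. Interpolate in each $z_s$ at the $\bar\kappa$-th roots of unity, which reduces its exponents modulo $\bar\kappa$. On the unit polydisc, these two operations change $\Psi$ by at most $e^{C\kappa}2^{-\bar\kappa}\le e^{-5\kappa}$.

Let $\omega$ range over the $\bar\kappa^{k_1}$ tuples of roots. The Lagrange polynomials $\Lambda_\omega(z)=\prod_s\bar\kappa^{-1}\sum_{j<\bar\kappa}(z_s/\omega_s)^j$ are bounded by one on the unit polydisc. Up to $e^{-5\kappa}$, the number $\Phi_i$ equals

$$\sum_\omega e^{\bar\eta\cdot\omega}\Big\langle F_{i,\omega}\Big(\frac{\eta-\lambda\omega}{2\kappa}\Big),\ \chi_1\otimes\dots\otimes\chi_{k_2}\Big\rangle. \tag{B.3}$$

Here $\chi_s$ lists the first $\bar\kappa$ Taylor coefficients of $u\mapsto e^{y'_su-\lambda u^2}$, and $F_{i,\omega}$ is the array-valued polynomial

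$$F_{i,\omega}(\zeta)_{\alpha'}=\sum_{\alpha\in\{0,\dots,\bar\kappa-1\}^{k_1}}\frac{(2\kappa\zeta)^\alpha}{\alpha!}\int\Lambda_\omega(z)\,\bar z^\alpha(\xi')^{\alpha'}d\nu_i .$$

These polynomials depend on neither $y$ nor $\lambda$. They are evaluated in the unit polydisc, and their coefficients and all other factors in (B.3) are at most $e^{C\kappa}$.

**Step 2. Lower the degree.** Put $\mathsf b=\lceil e^{\sqrt{\log\kappa}}\rceil$. Write each exponent $\alpha_s$ in base $\mathsf b$, and treat the powers $\zeta_s^{\mathsf b^j}$ as separate variables. This gives $m=k_1\lceil\log_{\mathsf b}\bar\kappa\rceil=O(\sqrt{\log\kappa})$ variables and total degree at most $\Delta=m\mathsf b$.

Round the new variables, the coefficients, the numbers $e^{\bar\eta\cdot\omega}$ and the vectors $\chi_s$ to $C'\kappa$ digits. This changes (B.3) by at most $e^{C\kappa}2^{-C'\kappa}\le e^{-5\kappa}$. Translate the variables so that their real and imaginary parts are nonnegative, and clear denominators. All data are now Gaussian integers with $\kappa^{1+o(1)}$ bits, and the evaluation points have $O(\kappa)$ bits.

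**Step 3. Tabulate.** The grid in Lemma B.3 has

$$N_0=(8\Delta+1)^m\le(9m)^m(\mathsf b\bar\kappa)^{k_1}=\kappa^{k_1+o(1)}$$

points. Distribute them over the lists of Lemma B.4. For each $\omega$ and each list, make one table. It holds the values of the integer versions of $F_{1,\omega},\dots,F_{M,\omega}$ on that list. Altogether there are $M\kappa^{2k_1+o(1)}$ entries. Each is an array of $\bar\kappa^{k_2}$ numbers with $w=\kappa^{1+o(1)}$ bits.

**Step 4. Evaluate.** For each $\omega$ in turn, reusing the memory, do the following.

1. Compute the evaluation point, and compute $e^{\bar\eta\cdot\omega}$ from its Taylor series.
2. Apply Lemma B.3, and merge equal points by adding their coefficients.
3. Apply Lemma B.4.
4. Give each table its address and its coefficient multiplied by $e^{\bar\eta\cdot\omega}$. Unused tables get coefficient zero.

This takes $b^{3+o(1)}$ operations per $\omega$. Computing the $\chi_s$ takes $\kappa^{4+o(1)}$ further operations on $\kappa^{2+o(1)}$ bits. Lemma B.2 then returns the rounded sum (B.3) exactly, up to a known scaling factor.

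The first two cost terms in Lemma B.2 are $\sqrt{M\kappa^{2k_1+k_2+1+o(1)}}$ and $\kappa^{k_2+1+o(1)}$. Bit operations and memory access cost $b^{k_1+6+o(1)}$. The binary searches add $\kappa^{k_1+(k_1+1)/2+o(1)}$. The claim follows from (B.2). ∎

## C Proofs of Section 3

### C.1 Proof of Theorem 3.1

We first prove a version in which $\tau$ and $\ell$ are free.

**Lemma C.1.** Let $\tau\in(0,1]$, $\ell\ge1$ and $P_h\in\mathcal P$. There is a transformer with $K\le C\tau^{-k/4}\ell^{\gamma+\delta}$ blocks such that

$$\|f(\cdot,t)-q(\cdot,t)\|_{L^2(P_t)}\le C\tau^ae^{-\ell}+C\sigma\sqrt\tau\,\mathbb 1\{t<\tau\}.$$

This holds for all $t\ge\tau$ if $\mathcal P=\mathcal P_0$, and for all $t>0$ if $\mathcal P=\mathcal P_1$. The parameters are dyadic with $O(K)$ digits. Weights and biases are bounded by $C$, while $E$ and $f$ are bounded by $C\sqrt{\ell+\log(1/\tau)}$.

*Proof.* Let $\rho$ be the identity for $\mathcal P_0$, and let it be as in Lemma 2.1 for $\mathcal P_1$. In both cases $\rho$ is $C$-Lipschitz and $|\rho(0)|\le C$. By (2.1) and (2.2), it suffices to approximate $m(x,t)=\mathbb E[\rho(h)\mid h_t=x]$. An error in $m$ is multiplied by at most $\sigma^{a-1/2}$ in $q$.

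Let $J$ be the least integer with $4^{-J}\le\sigma(\tau)$, so that $4^{-J}\asymp\tau$. For the levels $0\le j\le J$, put

$$\sigma_j=4^{-j},\qquad \ell_j=\ell+3(J-j),\qquad R_j=\lceil C_1\sqrt{\ell_j}\rceil,\qquad r_j=2^{-j}R_j .$$

Let $\mathcal G_j$ be the event $\{|h|,|Z|\le R_j/8\}$. For large $C_1$, and because $4^a<e^3$,

$$\mathbb P(\mathcal G_j^c)\le Ce^{-8\ell_j},\qquad \sigma_j^ae^{-\ell_j}\le\tau^ae^{-\ell}. \tag{C.1}$$

We use Lemma B.1 with a power of two $R\in[2R_0,4R_0]$, with $b=\lceil C_2\ell_0\rceil$ for a large $C_2$, and with $S=b^{3+o(1)}$.

**Step 1. A coarse approximation of $\rho$.** We compute a map $g$ with

$$|g(x)-\rho(x)|\le C\sqrt\tau(1+|x|)^2\quad\text{on }[-R,R]^k. \tag{C.2}$$

For $0\le i\le\log_2R$, take the points of $4^i2^{-J}\mathbb Z^k$ in $[-2^i,2^i]^k$. There are $M_i\le C(1+2^{J-i})^k$ of them. Order them so that consecutive points are neighbors, and round the values of $\rho$ to the same lattice.

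Each difference of consecutive rounded values takes $O(1)$ bits. A run of $b$ points is thus described by one table entry of $O(b)$ bits, namely a first value and the differences. At $x$, use the least $i$ with $|x|_\infty\le2^i$ and return the value at a nearest grid point. This gives (C.2).

By Lemma B.2, the cost is $C\sum_i\sqrt{M_i}+b^{5+o(1)}\le C\tau^{-k/4}+b^{5+o(1)}$.

**Step 2. Local Gaussian sums.** The program selects the first level $j$ with $(1-\hat\beta^2)/\sigma_j\in[1/3,3]$. Such a level exists when $t\ge\tau$. A selected level has $\sigma/\sigma_j\in[1/4,4]$, so at most three levels occur for a given $t$.

If there is no such level, or if $|\hat x|_\infty>R_j$, the program returns $g(\hat x)$. We call this the *fallback*.

Otherwise let $x_0$ be a point of $r_j\mathbb Z^k\cap[-R_j,R_j]^k$ nearest to $\hat x$. Then $|x-x_0|_\infty\le r_j$. Let $\mathcal K=x_0+[-2r_j,2r_j]^k$. Let $\nu$ be $P_h$ conditioned on $\mathcal K$, or the point mass at $x_0$ if $P_h(\mathcal K)=0$. Define

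$$\tilde m(x,t)=\frac{\int\rho(h)e^{-|x-\beta h|^2/2\sigma}d\nu(h)}{\int e^{-|x-\beta h|^2/2\sigma}d\nu(h)} .$$

Substitute $h=x_0+\varrho\xi$ with $\varrho=2kr_j$, so that $|\xi|\le1$. The kernel is proportional to $e^{y\cdot\xi-\lambda|\xi|^2}$, where

$$y=\beta\varrho(x-\beta x_0)/\sigma,\qquad \lambda=\beta^2\varrho^2/(2\sigma).$$

Since $1-\beta\le\sigma$, we have $|x-\beta x_0|\le Cr_j$. Hence $|y|,\lambda\le\kappa_j/2$ for some $\kappa_j=\lceil C\ell_j\rceil$. By (C.2), after enlarging this constant, $|\rho-g(x_0)|\le\kappa_j2^{-j}$ on $\mathcal K$.

Apply Lemma B.5 to the measures $\nu$ and to the coordinates of $(\rho-g(x_0))\nu/(\kappa_j2^{-j})$, for all centers $x_0$ of level $j$. There are $O(2^{jk})$ such measures.

Each denominator is at least $e^{-\kappa_j}$, and each ratio is at most one in absolute value. The inputs $y,\lambda$ are computed from $\hat x,\hat\beta$ within $(R/\tau)^C2^{-b}\le e^{-7\kappa_j}$. So the program obtains $\tilde m$ within $C\sqrt{\sigma_j}e^{-\ell_j}$.

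Every level is executed, with dummy inputs when it is not selected. The program then applies (2.1) or (2.2) and clips the result to $[-R,R]^k$. Since $J\le C\log(e/\tau)$ and $b\le C\ell\log(e/\tau)$, the total cost is at most

$$C\sum_{j\le J}\big(2^{jk/2}\ell_j^{(k+1)/2+\delta}+b^{\gamma+\delta}\big)\le C\tau^{-k/4}\ell^{\gamma+\delta}.$$

**Step 3. Error analysis.** Suppose level $j$ is used at $x$. By the definition of $\tilde m$,

$$m(x,t)-\tilde m(x,t)=\mathbb E\big[(\rho(h)-\tilde m(x,t))\mathbb 1\{h\notin\mathcal K\}\mid h_t=x\big].$$

If $h\notin\mathcal K$, then $|h-x|\ge r_j$. Since $\tilde m$ averages values of $\rho$ on $\mathcal K$, it follows that $|\rho(h)-\tilde m|\le C|h-x|$.

Moreover, $|h-h_t|\le\sqrt\sigma(|h|+|Z|)$, which is below $r_j$ on $\mathcal G_j$. By Jensen's and Hölder's inequalities, the $L^2(P_t)$ error on the set where level $j$ is used is at most

$$C\sqrt{\sigma_j}\,\mathbb P(\mathcal G_j^c)^{1/4}+C\sqrt{\sigma_j}e^{-\ell_j}\le C\sqrt{\sigma_j}e^{-\ell_j}. \tag{C.3}$$

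By (C.2) and the same bound on $|h-h_t|$, the fallback has $L^4(P_t)$ error at most $C\sqrt{\sigma+\tau}$. There are two cases.

- If $t\ge\tau$, the fallback occurs only within $\mathcal G_j^c$, for the selected level $j$. It therefore also obeys (C.3). By (C.1), the error in $q$ is at most $C\tau^ae^{-\ell}$.
- If $t<\tau$, all errors in $m$ are at most $C\sqrt\tau$. For $\mathcal P_1$, the error in $q$ is then at most $C\sigma\sqrt\tau$.

Clipping and rounding add at most $\||h|\mathbb 1_{\mathcal G_0^c}\|_{L^2}+R^C2^{-b}\le Ce^{-\ell_0}$, because $|q|\le\mathbb E[|h|\mid h_t]$.

Finally, $p_t\le C\tau^{-k/2}$ at all times under consideration. The inputs not covered by Lemma B.1 therefore have probability at most $Ce^{-8\ell_0}$. By Hölder's inequality, they contribute at most $CRe^{-2\ell_0}\le Ce^{-\ell_0}$. Since $e^{-\ell_0}\le\tau^ae^{-\ell}$ by (C.1), the lemma follows. ∎

**Main Proof of Theorem 3.1.** Take $W_B=B$, and apply Lemma C.1 with the $\tau,\ell$ of Section 3.1. Then $\tau^ae^{-\ell}\le\epsilon$. Times $t<\tau$ occur only for $\mathcal P_1$ with $\tau=\epsilon^{2/3}$, and then $\sigma\sqrt\tau\le\epsilon$. So the error is at most $C\epsilon$. Replacing $\epsilon$ by $\epsilon/C$ changes $\tau$ and $\ell$ by constant factors. ∎

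### C.2 Proof of Theorem 3.2

**Lemma C.2 (Packing).** Let $\tau,\theta\in(0,1]$, let $\kappa\ge1$ be an integer, and put $F=\lceil\kappa/\sqrt\tau\rceil$ and $M=F^k$. There are laws $P^v\in\mathcal P$, indexed by a set $\mathcal V$ of size $\lceil e^{2\kappa M}\rceil$, and probability measures $\mu_t$ on $\{|x|\le C\sqrt\kappa\}$, such that for $t\in[\tau,2\tau]$ and $v\ne v'$:

1. $P^v_t\ge e^{-C\kappa}\mu_t$ and $|q_v(x,t)-\beta^2x|\le1$;
2. $\|q_v(\cdot,t)-q_{v'}(\cdot,t)\|_{L^2(\mu_t)}\ge\theta\tau^ae^{-C\kappa}$;
3. $\mathrm{KL}(P^v\|P^{v'})\le C\theta^2\tau^{2a-1}$.

The densities are smooth, positive and at most $3\phi$, where $\phi$ is the standard Gaussian density. For $\mathcal P_1$, the scores are $2$-Lipschitz at every $t\ge0$.

*Proof.* **Construction.** Let $V(y)=F^{-1}\sum_{|j|<F}(1-|j|/F)e^{\mathrm ijy}$ be the Fejér kernel. It is nonnegative, and its $F$ translates by multiples of $2\pi/F$ sum to one. For $v\in[0,1]^M$, define

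$$U_v(y)=\sum_{j\in\{0,\dots,F-1\}^k}v_j\prod_sV(y_s-2\pi j_s/F)\in[0,1].$$

At frequencies in $(-F/2,F/2]^k$, the Fourier coefficients of $U_v$ are the discrete Fourier coefficients of $v$ times factors of at least $2^{-k}$. By Parseval's identity, the root mean square of $U_v-U_{v'}$ is at least $2^{-k}|v-v'|/\sqrt M$.

A ball of radius $r\sqrt M$ in $\mathbb R^M$ has volume at most $(5r)^M$. We can therefore choose $\mathcal V\subset[0,1]^M$ of the required size with $|v-v'|\ge\sqrt Me^{-2\kappa}/5$.

For a small constant $c_0$, put

$$\alpha=c_0\theta\tau^{a-1/2}/\kappa,\qquad \Omega=F/\sqrt\kappa\asymp\sqrt{\kappa/\tau},\qquad u_v(h)=\alpha\cos(2\Omega h_1)U_v(h/\sqrt\kappa).$$

Let $P^v$ have density proportional to $\phi(1+u_v)$. By reversibility of the diffusion, $p_t^v$ is proportional to $\phi(1+u_{v,t})$, where $u_{v,t}(x)=\mathbb Eu_v(\beta x+\sqrt\sigma Z)$. Thus

$$q_v=\beta^2x+\sigma\nabla\log(1+u_{v,t}).$$

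Let $\mu_t$ be uniform on the period cube $[-\pi\sqrt\kappa/\beta,\pi\sqrt\kappa/\beta]^k$.

**Regularity.** All frequencies of $u_v$ have length in $[\Omega,3\sqrt k\,\Omega]$. Bernstein's inequality gives $\|\nabla^ju_{v,t}\|_\infty\le C\alpha\Omega^j$ for $j\le2$ and all $t$. This proves item 1, since $\beta\ge1/e$ for $t\le2$ and $\sigma\alpha\Omega\le Cc_0$ for $t\le2\tau$.

The bound $3\phi$ on the density gives $\mathbb Ee^{|h|^2/A}\le3(1-2/k)^{-k/2}\le12\le4A$. For $\mathcal P_1$, we have $\alpha\Omega^2\le4c_0$, so the scores are $2$-Lipschitz. Item 3 follows from $\mathrm{KL}\le\chi^2\le C\alpha^2$.

**Separation.** Put $w=u_{v,t}-u_{v',t}$, and take norms in $L^2(\mu_t)$. The diffusion multiplies the coefficient at frequency $\omega$ by $e^{-\sigma|\omega|^2/2}\ge e^{-C\kappa}$, and it moves that frequency to $\beta\omega$. Hence $\|w\|\ge\alpha e^{-C\kappa}$ and $\|\nabla w\|\ge\Omega\|w\|/e$. Therefore

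$$\frac{\|q_v-q_{v'}\|}\sigma=\Big\|\frac{\nabla w}{1+u_{v,t}}-\frac{w\nabla u_{v',t}}{(1+u_{v,t})(1+u_{v',t})}\Big\|\ge\Big(\frac2{3e}-C\alpha\Big)\Omega\|w\|.$$

Since $\sigma\asymp\tau$, item 2 follows. ∎

**Lemma C.3 (Counting Networks).** Fix $t$, $\eta\in(0,1)$, $\Lambda\ge2$ and points $x_1,\dots,x_N\in[-\Lambda,\Lambda]^k$. Consider the maps $x\mapsto Uf(U^\top x,t)-\beta^2x$, clipped to $[-1,1]^k$. Here $f$ has $K$ blocks, and its parameters and the entries of $U\in\mathbb R^{k\times k}$ are bounded by $\Lambda$.

These maps split into $\mathcal N$ groups, within each of which any two maps differ by at most $3\eta$ at every $x_i$, and

$$\log\mathcal N\le CK^2\log\big(CK\log(\Lambda/\eta)\big)+CK\log(N/\eta).$$

*Proof.* **A rational softmax.** Let $S_p(u)=\sum_{j\le p}u^j/j!$. For $0\le u\le p/6$,

$$0\le1/S_p(u)-e^{-u}\le\mathbb P(\mathrm{Poisson}(u)>p)\le u^p/p!\le2^{-p}.$$

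By monotonicity, the difference is at most $2e^{-p/6}$ for all $u\ge0$. In every softmax, subtract the largest logit and replace $e^{-u}$ by $1/S_p(u)$.

The result is still a probability vector, so the hidden states of both networks are at most $(C\Lambda)^{CK}$. On this range an original block is $(C\Lambda)^{CK}$-Lipschitz. Hence the output changes by at most $(C\Lambda)^{CK^2}e^{-p/6}$. This is at most $\eta$ for $p=\lceil CK^2\log(C\Lambda/\eta)\rceil$.

**Sign patterns.** On one input, the modified network makes $O(K)$ comparisons, so it has $2^{O(K)}$ computation paths. Along each path, every quantity is a rational function of the $O(K)$ parameters, of degree at most $(Cp)^{K+1}$.

Also compare each output coordinate with a grid on $[-1,1]$ of mesh at most $\eta/\sqrt k$. All outcomes on all inputs are determined by the signs of at most $N2^{CK}/\eta$ numerators and denominators.

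Warren's bound [18, Corollary 2.1] says that $s\ge r$ polynomials of degree at most $\Delta\ge1$ in $r$ variables have at most $(8e\Delta s/r)^r$ sign patterns. This gives the stated count. Two clipped modified networks with the same pattern differ by at most $\eta$ at each $x_i$, so the original maps differ by at most $3\eta$. ∎

**Main Proof of Theorem 3.2.**

**Step 1. Choose the family.** Let $C_0$ be large. If $\ell\ge C_0+1$, take $t=\tau$ and $\kappa=\lfloor(\ell-1)/C_0\rfloor$. Otherwise take $t=e^{C_0/a}\tau$ and $\kappa=1$. If this $t$ exceeds one, then $H$ is bounded and the theorem is trivial.

In the remaining cases, $\epsilon\le t^ae^{-C_0\kappa}$. Apply Lemma C.2 with $t$ in place of $\tau$ and with $\theta=1$. Then $\log|\mathcal V|\asymp H$. Write the lower bound in item 2 as $20\eta$, so that $\log(1/\eta)\le C\sqrt H$.

Suppose each $P^v$ admits a network as in the theorem with at most $K$ blocks. We pad all of them to $K$ blocks.

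**Step 2. Remove the ambient space.** Write $\bar x_t=Bh_t+x_\perp$, where $x_\perp$ is Gaussian and independent of $h_t$. By Markov's inequality, some value of $x_\perp$ has $|W_B^\top x_\perp|\le2\sqrt k$ and conditional error at most $2\epsilon/\sigma$.

Absorb $W_B^\top x_\perp$ into $E$, and apply $B^\top$ to the error. With $U=B^\top W_B$, the map $f_v=Uf(U^\top\cdot,t)$ is within $2\epsilon$ of $q_v$ in $L^2(P_t^v)$. By item 1 and the choice of $C_0$, it is within $\eta$ of $q_v$ in $L^2(\mu_t)$. Clipping as in Lemma C.3 does not increase this error.

**Step 3. Sample and count.** Draw $N=\lceil3\eta^{-4}\log|\mathcal V|\rceil$ points from $\mu_t$. Since $|q_v-q_{v'}|^2\le4$, Hoeffding's inequality shows that, with probability at least $7/8$, all pairs $q_v,q_{v'}$ have empirical distance at least $10\eta$.

By Markov's inequality, applied twice, with probability at least $1/2$ at least half of the clipped $f_v$ have empirical error at most $2\eta$. Fix a sample with both properties.

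These $f_v$ are at empirical distance at least $6\eta$ from each other, so they lie in different groups of Lemma C.3. Thus $\mathcal N\ge|\mathcal V|/2$. If $K>\sqrt H$, there is nothing to prove. Otherwise Lemma C.3 gives

$$H\le CK^2\log(eH)+CK\sqrt H,$$

and the theorem follows. ∎

### C.3 Proof of Theorem 3.3

**Upper bound.** Since $P_h$ has a density, the first $k$ samples span the range of $B$ almost surely. Condition on them. The other encoded samples are i.i.d. from a rotation of $P_h$, which again lies in $\mathcal P_1$. By (2.1), the error of $\hat s$ equals $\mathcal E(g_{\hat f})$, where

$$\mathcal E(g)=\int_{T_0}^T\|g(\cdot,t)-\nabla\log p_t\|_{L^2(P_t)}^2dt .$$

Let $g^\circ$ be the projection of the true score onto the clipping ball. We have $\nabla\log p_t=-\mathbb E[Z\mid h_t]/\sqrt\sigma$ and $\int_{T_0}^T\sigma^{-1}dt\le C\log n$. Jensen's inequality and Gaussian concentration therefore give $\mathcal E(g^\circ)\le Cn^{-2}\log n$.

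All clipped losses lie in $[0,V]$ with $V=C\log^2n$. Put $\Delta_g=\mathcal L(h;g)-\mathcal L(h;g^\circ)$. Then $\mathbb E\Delta_g=\mathcal E(g)-\mathcal E(g^\circ)$. Because $\sqrt{\mathcal L}$ is an $L^2$ norm, the triangle inequality gives $\mathbb E\Delta_g^2\le8V(\mathcal E(g)+\mathcal E(g^\circ))$.

Apply Bernstein's inequality and a union bound. With probability at least $1-1/n$, the empirical mean of every $\Delta_{g_f}$ differs from its expectation by at most

$$\tfrac12\big(\mathcal E(g_f)+\mathcal E(g^\circ)\big)+CV\log(n|\mathcal F|)/n .$$

Since $\log(n|\mathcal F|)\le CK^2$, it follows that

$$\mathcal E(g_{\hat f})\le C\Big(\min_{f\in\mathcal F}\mathcal E(g_f)+\mathcal E(g^\circ)+\frac{K^2\log^2n}n\Big).$$

Lemma C.1, with $\tau=\tau_n$, $\ell=2\log n$ and $\delta=1/2$, provides a member of $\mathcal F$. Projection is a contraction and $\int_{T_0}^T\sigma^{-2}dt\le Cn$. So this member has

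$$\mathcal E(g_f)\le Cn^{-3}+C\tau_n^2\,\mathbb 1\{T_0<\tau_n\}+2\mathcal E(g^\circ).$$

When $T_0<\tau_n$, we have $\tau_n^2=\tau_n^{-k/2}/n$. This proves the upper bound.

**Lower bound.** Fix $B$. Applying $B^\top$ and averaging over $x_\perp$ turns any estimator into a latent estimator with no larger error.

Use Lemma C.2 with $\tau=\tau_n$, $\kappa=1$ and $\theta^2=c_1\tau_n^{-k/2-2}/n\le1$. For small $c_1$, item 3 gives $n\,\mathrm{KL}\le\frac14\log|\mathcal V|$. Since $|\mathcal V|\ge8$, Fano's inequality shows that every test for $v$ has average error probability at least $5/12$.

By item 2, the scores are separated by $c\theta^2\tau_n^2$ in the squared norm $\int_{\tau_n}^{2\tau_n}\|\cdot\|^2_{L^2(\mu_t)}dt$. By item 1, the loss is at least a constant times this squared norm. Testing by the nearest score therefore gives a worst-case risk of at least $c\theta^2\tau_n^2\ge c\tau_n^{-k/2}/n$. ∎

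## References

[1] J. Y.-C. Hu, W. Wu, Z. Song, H. Liu. On statistical rates and provably efficient criteria of latent diffusion transformers (DiTs). NeurIPS 2024. arXiv:2407.01079.

[2] J. Y.-C. Hu, W. Wu, Y.-C. Lee, Y.-C. Huang, M. Chen, H. Liu. On statistical rates of conditional diffusion transformers: approximation, estimation and minimax optimality. ICLR 2025. arXiv:2411.17522.

[3] Y. Gao, Y. Jiao. Local analyticity and optimal statistical rates for diffusion models. arXiv:2612.10145, 2026.

[4] M. Chen, K. Huang, T. Zhao, M. Wang. Score approximation, estimation and distribution recovery of diffusion models on low-dimensional data. ICML 2023.

[5] X. He, Y. Jiao, X. Lu, J. Z. Yang. Approximation error upper and lower bounds for Hölder class with transformers. arXiv:2605.07463, 2026.

[6] A. N. Kolmogorov, V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. Uspekhi Mat. Nauk, 1959.

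[7] K. Zhang, H. Yin, F. Liang, J. Liu. Minimax optimality of score-based diffusion models: beyond the density lower bound assumptions. ICML 2024.

[8] G. Fu, W. S. Lee. Approximation and generalization abilities of score-based neural network generative models for sub-Gaussian distributions. NeurIPS 2025.

[9] K. Oko, S. Akiyama, T. Suzuki. Diffusion models are minimax optimal distribution estimators. ICML 2023.

[10] L. Greengard, J. Strain. The fast Gauss transform. SIAM J. Sci. Stat. Comput., 1991.

[11] J. Opschoor, C. Schwab, J. Zech. Exponential ReLU DNN expression of holomorphic maps in high dimension. Constr. Approx., 2022.

[12] P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. Neural Comput., 1998.

[13] D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. COLT 2018.

[14] H. Siegelmann, E. Sontag. On the computational power of neural nets. J. Comput. Syst. Sci., 1995.

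[15] K. Kedlaya, C. Umans. Fast polynomial factorization and modular composition. SIAM J. Comput., 2011.

[16] V. Bhargava, S. Ghosh, M. Kumar, C. K. Mohapatra. Fast, algebraic multivariate multipoint evaluation in small characteristic and applications. STOC 2022.

[17] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Batch codes and their applications. STOC 2004.

[18] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Mach. Learn., 1995.

[19] W. Cody, G. Meinardus, R. Varga. Chebyshev rational approximations to $e^{-x}$ in $[0,+\infty)$ and applications to heat-conduction problems. J. Approx. Theory, 1969.
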